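# The Price of Synchronization in Covariance Steering: When a Common Final Time Is Optimal and When Stopping Makes Steering Free

Claude

*Autonomous unpublished manuscript*

**Abstract.** We steer a controllable linear time-invariant system with arbitrary additive Brownian noise between nondegenerate centered Gaussian laws, allowing each realization to end at its own, possibly randomized, stopping time. We determine both extremes of the resulting saving over a common final time. First, for quadratic costs with a time penalty, a common final time is optimal among stopping times if and only if its co-state is a constant solution of the algebraic Riccati equation that satisfies one further scalar equation. Second, we give a necessary and sufficient rank condition on the drift and noise matrices for the infimal control energy to be zero between every pair of endpoints. This condition contains the recurrence criterion for hypoelliptic Ornstein–Uhlenbeck processes and the vanishing-energy criterion for deterministic systems, and it exhibits new thresholds between them. For a chain of $k$ integrators in $\mathbb R^d$ with nondegenerate noise on the position only, it reads $d\le2$ for $k=1$, $d\le5$ for $k=2$, and $d\le4(k-1)$ for $k\ge3$. The same condition characterizes the Liouville property for bounded supersolutions of the associated degenerate Hamilton–Jacobi equation.

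## 1. Introduction

A free final time can be used in two ways in distribution steering. All realizations can be terminated together at an optimized instant, or each can be terminated according to its own history. The first choice keeps the linear feedback structure of covariance steering. The second is a Skorokhod embedding problem with control.

Selim, Liu, Ganguly and Tsiotras [SLGT26] developed the first formulation. In a Gaussian mixture example they found that separate horizons for the components reduce the cost, and they named the difference the *price of synchronization*. We study this price against the whole class of stopping times, and characterize when it is zero and when it accounts for all of the control energy.

### 1.1. Related Literature

Fixed-horizon covariance steering was developed in [CGP16], and its well-posedness for distinct control and noise channels was established in [LT24]. Common free final times are treated in [SLGT26, Pil26]. With stopping times, [DGKP21] proves duality and existence for fully actuated Brownian motion, and [SGPT26] derives first-order conditions for nondegenerate nonlinear diffusions.

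Two classical results are closest to our main theorem.

- Dym [Dym66] and Erickson [Eri71] showed that an uncontrolled linear diffusion whose noise reaches every direction is recurrent exactly when it has no unstable mode and its imaginary-axis part is semisimple of dimension at most two. See [KLP20, KMS26] for recent uses.
- Priola and Zabczyk [PZ03] characterized the deterministic systems that can be brought to the origin with vanishing energy. For controllable finite-dimensional systems, the condition is the absence of unstable modes.

Liouville and criticality results for Bellman equations under ellipticity or Lyapunov-type hypotheses appear in [Ich13, BC16, CG21]. We know of no earlier criterion that covers arbitrary drift and noise matrices.

### 1.2. Issues and Proposed Approach

A realization that misses the target can try again, so the relevant quantity is the energy per successful attempt. Three features make it hard to estimate.

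- **(st-a) Several scales.** Different components of the noise can be cancelled at different rates, and an unpromising attempt can be abandoned early.
- **(st-b) Critical cases.** At a threshold, the energy and the success probability of an attempt have the same order.
- **(st-c) Timing.** An error along the direction of motion may only shift the arrival time, in which case it needs no correction.

We handle these through the Bellman inequality. A nonconstant bounded supersolution obstructs cheap steering. We either construct one, or exclude all of them by a rescaling argument.

### 1.3. Key Questions and Technical Contributions

> **(Q-a)** When is a common final time optimal among all stopping times?
>
> **(Q-b)** For which systems does stopping reduce the infimal energy to zero for all endpoints?

For controllable systems and nondegenerate centered Gaussian endpoints, we answer both questions.

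- **(C-a)** Theorem 3.1 answers (Q-a). Whenever the co-state is not constant, it also gives an explicit stationary policy with the same terminal law and mean duration and a strictly smaller cost.
- **(C-b)** Theorem 4.1, the main result, answers (Q-b) by finitely many rank computations, including every critical case. It assumes nothing about the spectrum of the drift or the noise channel.

### 1.4. Organization

Section 2 formulates the problem. Sections 3 and 4 state the results, and Section 5 gives examples. The proofs are in Appendices A–C.

### 1.5. Notation

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $|u|_R^2=u^\top Ru$. The letters $c,C$ denote positive constants that may change between occurrences. The relation $M\asymp M'$ means $cM\preceq M'\preceq CM$. An integral over the zero subspace is evaluation at the origin.

## 2. Problem Formulation

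Consider the system
$$
dx=(Ax+Bu)\,dt+\Gamma\,dw,\qquad x(t)\in\mathbb R^n, \tag{1}
$$
with weights $Q\succeq0$, $R\succ0$ and $\varpi\ge0$. Put $D=\Gamma\Gamma^\top$, $G=BR^{-1}B^\top$ and
$$
\mathcal Lg=Ax\cdot\nabla g+\tfrac12\operatorname{tr}(D\nabla^2g).
$$

**Assumption 2.1 (Standing assumption).** The pair $(A,B)$ is controllable.

A *policy* consists of a filtered probability space carrying $x(0)$ and the Brownian motion $w$, a progressively measurable control $u$, and a stopping time $\tau$ with
$$
\mathbb E\int_0^\tau(1+|x|^2+|u|^2)\,dt<\infty .
$$
The filtration may contain independent randomization.

> **Problem 1 (Steering with a stopping time).** Given laws $\mu$ and $\nu$, minimize
> $$J=\tfrac12\,\mathbb E\int_0^\tau\big(\varpi+x^\top Qx+|u|_R^2\big)\,dt$$
> over policies with $x(0)\sim\mu$ and $x(\tau)\sim\nu$.

Let $V_{\rm stop}(\mu,\nu)$ be the infimum. Restricting $\tau$ to positive constants gives the problem of [SLGT26], with infimum $V_{\rm sync}(\mu,\nu)$. The price of synchronization is $V_{\rm sync}-V_{\rm stop}\ge0$.

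When $\varpi=0$ and $Q=0$, the cost is the *energy*, and we write $\mathcal E_{\rm stop}$ and $\mathcal E_{\rm sync}$. By *Gaussian endpoints* we mean $\mu=\mathcal N(0,\Sigma_0)$ and $\nu=\mathcal N(0,\Sigma_{\rm f})$ with $\Sigma_0,\Sigma_{\rm f}\succ0$.

## 3. Optimality of a Common Final Time

**Fact 3.1** ([LT24]; see [SLGT26, Fact III.1]). For Gaussian endpoints and fixed $t_{\rm f}>0$, the optimal control is $u=K(t)x$ with $K=-R^{-1}B^\top\Pi$, where $\Pi$ is a symmetric solution on $[0,t_{\rm f}]$ of
$$
\dot\Pi=-Q-A^\top\Pi-\Pi A+\Pi G\Pi .
$$

Let $V(t_{\rm f})$ be its cost and $\rho_t$ the density of $x(t)$. Define
$$
\bar\rho(x)=\int_0^{t_{\rm f}}\rho_t(x)\,dt,\qquad
\bar u(x)=\frac1{\bar\rho(x)}\int_0^{t_{\rm f}}K(t)x\,\rho_t(x)\,dt .
$$

**Theorem 3.1.** *Let Assumption 2.1 hold, and fix Gaussian endpoints and $t_{\rm f}>0$.*

*(a) Apply the feedback $\bar u(x)$ and stop at the rate $\rho_{t_{\rm f}}(x)/\bar\rho(x)$. This policy has $x(\tau)\sim\mathcal N(0,\Sigma_{\rm f})$, $\mathbb E\tau=t_{\rm f}$, and cost*
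$$
V(t_{\rm f})-\frac12\int_0^{t_{\rm f}}\!\!\int|K(t)x-\bar u(x)|_R^2\,\rho_t(x)\,dx\,dt .
$$

*(b) One has $V(t_{\rm f})=V_{\rm stop}$ if and only if $\Pi(\cdot)$ is a constant matrix $P$ with*
$$
A^\top P+PA+Q-PGP=0,\qquad \varpi+\operatorname{tr}(PD)=0. \tag{2}
$$

Part (a) applies the mimicking idea of Krylov [Kry85] and Gyöngy [Gyö86]. Since the noise may be degenerate, Appendix A proves it directly.

**Remark 3.1.** If the Hamiltonian matrix $\begin{bmatrix}A&-G\\-Q&-A^\top\end{bmatrix}$ has distinct eigenvalues, the Riccati equation in (2) has finitely many solutions. For all but finitely many $\varpi$, no common final time is then optimal in Problem 1, whatever the Gaussian endpoints.

## 4. Free Steering

### 4.1. Noise Dimensions

Split $\mathbb R^n=X^{\rm s}\oplus X^{\rm c}\oplus X^{\rm u}$ into the spectral subspaces of $A$ for eigenvalues with negative, zero and positive real part. Let $N$ be the nilpotent part of $A$ on $X^{\rm c}$, and set
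$$
Y=\operatorname{range}[\Gamma,A\Gamma,\dots,A^{n-1}\Gamma],\qquad Y^{\rm c}=Y\cap X^{\rm c}.
$$

> **Definition 4.1 (Noise dimensions).** For $h=0,\dots,n$,
> $$d_h=\sum_{a\ge0}(2a+1)\Big[\dim\big(N^aY^{\rm c}+N^{a+h+1}X^{\rm c}\big)-\dim\big(N^{a+1}Y^{\rm c}+N^{a+h+1}X^{\rm c}\big)\Big].$$

> **Definition 4.2 (Condition (F)).** The pair $(A,\Gamma)$ satisfies (F) if all of the following hold.
>
> **(F-a)** $X^{\rm u}=\{0\}$ and $X^{\rm s}\subset Y$.
>
> **(F-b)** $d_0\le2$.
>
> **(F-c)** Either $d_1\le4$, or $d_1=5$ and $NX^{\rm c}\subset Y^{\rm c}$.
>
> **(F-d)** $d_h\le4h$ for $2\le h\le n$.

### 4.2. The Main Theorem

**Theorem 4.1.** *Under Assumption 2.1, the following are equivalent.*

1. *$\mathcal E_{\rm stop}=0$ for all Gaussian endpoints.*
2. *Whenever $\mu$ and $\nu'$ have finite second moments and $\Sigma\succ0$, the law $\mu$ can be steered exactly to $\nu'*\mathcal N(0,\Sigma)$ with arbitrarily small energy, using bounded stopping times.*
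3. *Every bounded $g\in C^2(\mathbb R^n)$ with $\mathcal Lg+\frac12\nabla g^\top G\nabla g\le0$ is constant.*
4. *The pair $(A,\Gamma)$ satisfies (F).*

*If these fail, then $\mathcal E_{\rm stop}(\mu_t,\mu)>0$ for every nondegenerate centered Gaussian $\mu$ and every $t>0$, where $\mu_t$ is the uncontrolled evolution of $\mu$.*

Condition (F) does not involve $B$ or $R$. The targets in item 2 include all finite mixtures of nondegenerate Gaussians. The bound on the stopping time there depends on the energy tolerance.

The following heuristic explains the thresholds. In suitable coordinates, each direction of $Y^{\rm c}$ has an integer *lag* $h$, such that the noise accumulated over a time $S$ can be cancelled with energy $S^{-2h}$. Left alone, the directions of lag at most $h$ land on the target with probability $S^{-d_h/2}$. The energy per success is therefore $S^{d_h/2-2h}$, which suggests $d_h\le4h$. If $NX^{\rm c}\subset Y^{\rm c}$, the direction of motion is a noise direction, and the free arrival time absorbs one more dimension.

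Appendix B proves sufficiency by removing the lags one at a time from a lower bound on supersolutions. Appendix C proves necessity by constructing an obstruction for each way in which (F) can fail.

### 4.3. Consequences for the Price of Synchronization

**Corollary 4.1.** *Let Assumption 2.1 hold, and consider Gaussian endpoints.*

*(a) If (F) holds and $\mathcal E_{\rm sync}>0$, then $V_{\rm stop}/V_{\rm sync}\to0$ as $(\varpi,Q)\to0$. If (F) fails, there are endpoints for which this ratio has a positive lower limit.*

*(b) If $\Gamma\ne0$, $\Sigma_0$ is fixed and $\Sigma_{\rm f}=\epsilon I$, then $\mathcal E_{\rm sync}\to\infty$ as $\epsilon\to0$. Under (F), the price of synchronization in energy is then unbounded.*

*(c) If $A\Sigma+\Sigma A^\top+D=0$ has a solution $\Sigma\succ0$, then (F) holds.*

*(d) For any $Q\succeq0$ and $\varpi\ge0$, let $P$ be a symmetric solution of the Riccati equation in (2), and put $\lambda=\frac12(\varpi+\operatorname{tr}PD)$. Then*
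$$
\inf\,(J-\lambda\,\mathbb E\tau)=\tfrac12\operatorname{tr}P(\Sigma_0-\Sigma_{\rm f})
$$
*for all Gaussian endpoints if and only if $(A-GP,\Gamma)$ satisfies (F).*

By (c), whenever the Asymptotic Gateway of [SLGT26] is nonempty, the entire common-time energy is due to synchronization. In (d), if $P$ is stabilizing, then $\lambda$ is the average cost of the corresponding regulator. The formula then says when exact distribution steering costs no more than regulation.

## 5. Examples

### 5.1. The Two Classical Cases

If $(A,\Gamma)$ is controllable, as it is for matched channels, every $d_h$ equals the sum of the squared sizes of the imaginary-axis Jordan blocks. Condition (F) becomes the recurrence criterion of [Dym66, Eri71].

If $\Gamma=0$, condition (F) says that the spectrum of $A$ is purely imaginary. This is the criterion of [PZ03] in both directions of time.

### 5.2. Chains of Integrators

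Let $x_1,\dots,x_k\in\mathbb R^d$ and $x_{k+1}=u$, with
$$
dx_1=x_2\,dt+dw,\qquad dx_j=x_{j+1}\,dt\quad(2\le j\le k).
$$
Here $Y=N^{k-1}\mathbb R^{kd}$. Hence $d_h=0$ for $h<k-1$ and $d_h=d$ otherwise.

| $k$ | $1$ | $2$ | $\ge3$ |
|---|---|---|---|
| (F) holds if and only if | $d\le2$ | $d\le5$ | $d\le4(k-1)$ |

Thus an acceleration-controlled vehicle in $\mathbb R^3$ with position noise satisfies (F), although its uncontrolled motion is transient.

Condition (F) is not preserved by products. It holds for $k=2$, $d=5$, and for a noiseless double integrator. Their product has $d_1=5$ and violates the inclusion in (F-c).

### 5.3. The Examples of [SLGT26]

Their planar example has a Hurwitz drift and nondegenerate noise, so it satisfies (F). The Clohessy–Wiltshire–Hill drift has imaginary-axis Jordan blocks of sizes $2,1,1,1,1$. With matched noise $d_0=8$, so (F) fails.

## 6. Conclusion

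For controllable linear systems with Gaussian endpoints, we have characterized when a common final time loses nothing, and when stopping removes the whole control energy for all endpoints. Theorem 4.1 concerns an infimum and gives no bound on the time needed to approach it. The sharp tradeoff between energy and mean duration remains open, as does the value of the price between the two extremes.

## Appendix A. Common Final Times

**Proof of Theorem 3.1.** *(a)* The drift $b(x)=Ax+B\bar u(x)$ is smooth with linear growth, and $\kappa=\rho_{t_{\rm f}}/\bar\rho$ is smooth and positive. Integrating the Fokker–Planck equation in time gives
$$
\tfrac12\operatorname{tr}(D\nabla^2\bar\rho)-\operatorname{div}(b\bar\rho)-\kappa\bar\rho+\rho_0=0. \tag{3}
$$
Let $\tau$ be the first time that $\int_0^t\kappa(x(s))\,ds$ reaches an independent unit exponential variable.

The noise is additive, so the closed-loop equation generates a flow of diffeomorphisms with Jacobian $\exp\int\operatorname{div}b$. Change variables along this flow and reverse the Brownian increments. The occupation measure up to $\tau$ then has density
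$$
\hat\rho(x)=\mathbb E\int_0^\infty\rho_0(\hat x_t)\,e_t\,dt,\qquad
e_t=\exp\Big(-\int_0^t(\kappa+\operatorname{div}b)(\hat x_s)\,ds\Big),
$$
where $d\hat x=-b(\hat x)\,dt+\Gamma\,dw$ and $\hat x_0=x$.

By (3), $\bar\rho(\hat x_t)e_t+\int_0^t\rho_0(\hat x_s)e_s\,ds$ is a nonnegative local martingale, so $\hat\rho\le\bar\rho$. Hence $\mathbb E\tau\le t_{\rm f}$, and $x(\tau)$ has the probability density $\kappa\hat\rho\le\rho_{t_{\rm f}}$. This forces $\hat\rho=\bar\rho$ almost everywhere. The cost is therefore $\frac12\int(\varpi+x^\top Qx+|\bar u|_R^2)\bar\rho\,dx$, and the variance decomposition gives the formula.

*(b)* If $P$ solves the Riccati equation in (2), Itô's formula gives, for every feasible policy,
$$
2J=\operatorname{tr}P(\Sigma_0-\Sigma_{\rm f})+(\varpi+\operatorname{tr}PD)\,\mathbb E\tau+\mathbb E\int_0^\tau|u+R^{-1}B^\top Px|_R^2\,dt. \tag{4}
$$
The stochastic integral has mean zero because $\mathbb E\int_0^\tau|x|^2dt<\infty$. This proves sufficiency.

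Conversely, suppose $V(t_{\rm f})=V_{\rm stop}$. By (a), $K$ is constant, so $\dot\Pi B\equiv0$ and $\ddot\Pi=-A^\top\dot\Pi-\dot\Pi A$. Inductively $\dot\Pi A^kB\equiv0$ for all $k$. By controllability $\Pi\equiv P$, and $P$ solves the Riccati equation.

Put $\bar A=A-GP$ and $M_t=\Sigma_{\rm f}-\int_0^te^{s\bar A}De^{s\bar A^\top}ds$, which is positive definite near $t_{\rm f}$. To the constant feedback, add an open-loop control, linear in $x(0)$, that displaces $x(t)$ by
$$
\big(M_t^{1/2}M_{t_{\rm f}}^{-1/2}e^{t_{\rm f}\bar A}-e^{t\bar A}\big)x(0).
$$
Then $x(t)\sim\mathcal N(0,\Sigma_{\rm f})$, and (4) yields
$$
V(t)\le V(t_{\rm f})+\tfrac12(\varpi+\operatorname{tr}PD)(t-t_{\rm f})+O\big((t-t_{\rm f})^2\big).
$$
Since $t_{\rm f}$ minimizes $V$, the linear coefficient vanishes. ∎

**Proof of Corollary 4.1.** *(a)* The cost of a fixed policy tends to its energy as $(\varpi,Q)\to0$. Hence $V_{\rm stop}\to\mathcal E_{\rm stop}$ and $V_{\rm sync}\to\mathcal E_{\rm sync}<\infty$. Apply Theorem 4.1.

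*(b)* Complete squares with $\Pi_s=e^{sA^\top}\big(\epsilon I+\int_0^se^{rA}Ge^{rA^\top}dr\big)^{-1}e^{sA}$, where $s$ is the time to go. Twice the energy at horizon $t_{\rm f}$ is at least
$$
\operatorname{tr}(\Pi_{t_{\rm f}}\Sigma_0)+\int_0^{t_{\rm f}}\operatorname{tr}(\Pi_sD)\,ds-n .
$$
For $s\le1$ we have $\Pi_s\succeq c(\epsilon+s)^{-1}I$. So the first term diverges uniformly over $t_{\rm f}\le\sqrt\epsilon$, and the second over $t_{\rm f}\ge\sqrt\epsilon$.

*(c)* A left eigenvector $\ell A=\lambda\ell$ satisfies $2\operatorname{Re}\lambda\;\ell\Sigma\ell^*=-|\ell\Gamma|^2$, which gives (F-a). The noise Gramian is bounded by $\Sigma$, so $Y^{\rm c}=\{0\}$ by Lemma B.1(a). Thus every $d_h$ vanishes.

*(d)* Combine (4) with Theorem 4.1 for the drift $A-GP$. ∎

## Appendix B. Sufficiency of Condition (F)

### B.1. Adapted Coordinates

On $X^{\rm c}$, write $A=\Omega+N$ with $\Omega$ semisimple, and put $U=e^\Omega$. Choose an inner product invariant under the bounded group $e^{t\Omega}$. For $a,b\ge0$ let $\mathcal Y_a=N^aY^{\rm c}$ and $\mathcal X_b=N^bX^{\rm c}$, and let $\mathcal Y_{-1}=X^{\rm c}$. All these spaces are $\Omega$-invariant.

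For $a\ge-1$ and $b\ge0$, let $E_{a,b}$ be the orthogonal complement of $(\mathcal Y_{a+1}\cap\mathcal X_b)+(\mathcal Y_a\cap\mathcal X_{b+1})$ in $\mathcal Y_a\cap\mathcal X_b$. Then
$$
\mathcal Y_a\cap\mathcal X_b=\bigoplus_{a'\ge a,\ b'\ge b}E_{a',b'},
$$
because the summands span by downward induction and their dimensions telescope. Also $E_{a,b}=\{0\}$ for $b<a$.

Change coordinates so that $X^{\rm s}$, $X^{\rm u}$ and all $E_{a,b}$ are mutually orthogonal, keeping the inner product on each $E_{a,b}$. Then $e^{t\Omega}$ is orthogonal and commutes with the projections $\pi_{a,b}$ onto $E_{a,b}$. Superscripts $\rm s,c$ denote spectral components.

For $a\ge0$, the *lag* of $E_{a,b}$ is $b-a$. Let $L_h\subset Y^{\rm c}$ be the sum of the summands of lag at most $h$, with projection $\pi_h$. Let $\delta_S$ act as $S^{a+1/2}$ on $E_{a,b}$ for $a\ge0$, and as $S^{1/2}$ on $X^{\rm s}$. Definition 4.1 says exactly that
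$$
\det(\delta_S|_{L_h})=S^{d_h/2}.
$$
The map $N$ raises $b$ on $X^{\rm c}$ and raises $a$ on $Y^{\rm c}$. Thus, for $s\ge0$ and $S\ge1$,
$$
\|\pi_{a,b}e^{sA}\|\le C(1+s)^b,\qquad
\|\pi_{a,b}e^{sA}|_{Y^{\rm c}}\|\le C(1+s)^a,\qquad
\|\delta_S^{-1}N\delta_S|_{Y^{\rm c}}\|\le C/S. \tag{5}
$$

If $d_0\le2$, then $E_{a,a}=\{0\}$ for $a\ge1$, so $L_0=E_{0,0}$ has dimension $d_0$. If $NX^{\rm c}\subset Y^{\rm c}$, then $\mathcal X_{a+2}\subset\mathcal Y_{a+1}$, so $E_{a,b}=\{0\}$ for $b\ge a+2$ and $d_h=d_1$ for $h\ge1$. Consequently,
$$
NX^{\rm c}\subset Y^{\rm c}\ \text{ and }\ d_0\le2<d_1\quad\Longrightarrow\quad\pi_{0,1}N\ne0. \tag{6}
$$
Indeed, $d_1>d_0$ forces $N\neq0$, and $E_{0,1}$ is then the only summand with $b=1$.

Let $W_{S,T}$ be the $X^{\rm c}$-block of $\int_S^Te^{sA}De^{sA^\top}ds$, viewed on its range $Y^{\rm c}$. For $v\in X^{\rm c}$, put
$$
[v]_T^2=\sum_{a,b}T^{-2b-1}|\pi_{a,b}v|^2 .
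$$

**Lemma B.1 (Gramians).** *Let $0\le S<T$ be integers.*

*(a) If $T\to\infty$ and $S/T\to\sigma\in[0,1)$, then $\delta_T^{-1}W_{S,T}\delta_T^{-1}\to\Xi_\sigma\succ0$, where $\Xi_\sigma$ is continuous in $\sigma$.*

*(b) If $S\le T/2$, every $v\in X^{\rm c}$ can be written as $\sum_{S<k\le T}e^{kA}v_k$ with $v_k\in X^{\rm c}$ and $\sum|v_k|^2\le C[v]_T^2$.*

*Proof.* We have $W_{S,T}=\sum_{S\le k<T}e^{kN}U^kW_{0,1}U^{-k}e^{kN^\top}$, with $W_{0,1}\succ0$ on $Y^{\rm c}$. Since $U$ is orthogonal,
$$
\sum_{0\le k<t}U^kW_{0,1}U^{-k}=t\bar W+O(1), \tag{7}
$$
where $\bar W\succ0$ commutes with $U$. On $Y^{\rm c}$, uniformly for $r\in[0,1]$,
$$
T^{1/2}\delta_T^{-1}e^{TrN}\to M(r)=\sum_{a\ge0}\frac{r^a}{a!}\sum_b\pi_{a,b}N^a .
$$
Summation by parts gives the limit $\Xi_\sigma=\int_\sigma^1M(r)\bar WM(r)^\top dr$. It is positive definite because the coefficient of $r^a$ in $M$ maps onto $\bigoplus_bE_{a,b}$.

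The same computation on $X^{\rm c}$ gives $\sum_{S<k\le T}e^{kN}e^{kN^\top}\succeq c\sum T^{2b+1}\pi_{a,b}$, which proves (b). ∎

### B.2. A Liouville Theorem

Let $\mathcal P_s$ be the semigroup of the uncontrolled system, and $\mathcal P=\mathcal P_1$. Call $g$ a *supersolution* if, for some $c>0$,
$$
g(x)\ge\mathcal Pg(x+v)-c|v|^2\qquad\text{for all }x,v\in\mathbb R^n. \tag{8}
$$

**Proposition B.1.** *Under (F), every bounded continuous supersolution is constant.*

The critical cases rest on the growth of mass caused by a gradient term, an effect studied for the heat operator in [LS03].

*Proof.* Suppose $g$ is nonconstant, and normalize $\inf g=0$. We show in seven steps that $\inf g>0$.

**Step 1 (Rescaling).** Put $g_T(z)=g(z^{\rm s}+e^{-TA}z^{\rm c})$. Let $T\ge1$ and $0\le S\le T/2$ be integers. Iterate (8) $T-S$ times with the impulses of Lemma B.1(b), and cancel the remainder of $z^{\rm s}$ in the last impulse. For $v\in X^{\rm c}$ this gives
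$$
g_T(z)\ge\mathbb E\,g_S(z^{\rm c}+v+\xi_{S,T})-C[v]_T^2-Ce^{-cT}|z^{\rm s}|^2. \tag{9}
$$
Here $\xi_{S,T}\in Y$ is centered Gaussian. Its $Y^{\rm c}$-part has covariance $W_{S,T}$, and its $X^{\rm s}$-part has bounded covariance.

For $\beta\ge0$, $y\in X^{\rm c}$ and $\eta\in Y$, define the lower semicontinuous function
$$
\Phi_\beta(y,\eta)=\liminf_{T\to\infty,\ y'\to y,\ \eta'\to\eta}T^\beta g_T(y'+\delta_T\eta')\in[0,\infty].
$$
If $\Phi_\alpha(y,\cdot)>0$ and $\beta>\alpha$, then $\Phi_\beta(y,\cdot)\equiv\infty$.

Let $\lambda\ge2$, $v\in Y^{\rm c}$ and $\hat y\in X^{\rm c}$. Apply (9) with $S=\lfloor T/\lambda\rfloor$ and displacement $\delta_Tv+\hat y-y$. Lemma B.1(a) and Fatou's lemma give
$$
\Phi_\beta(y,\eta)+Ck_\beta(v,\hat y-y)\ge\lambda^\beta\,\mathbb E\,\Phi_\beta\big(\hat y,\delta_\lambda(\eta^{\rm c}+v+\zeta_\lambda)\big), \tag{10}
$$
where $\zeta_\lambda\sim\mathcal N(0,\Xi_{1/\lambda})$, the constant $C$ is independent of $\lambda$, and
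$$
k_\beta(v,e)=\lim_{T\to\infty}T^\beta\Big(\sum_{a,b}T^{-2(b-a)}|\pi_{a,b}v|^2+T^{-1}|e|^2\Big).
$$

**Step 2 (A first lower bound).** The function $f=g-\mathcal Pg$ is continuous and nonnegative. If $f\equiv0$, then (8) gives $|g(x+v)-g(x)|\le c|v|^2$, and $g$ is constant. So $f$ has a positive lower bound on a ball about some $x_*$. Put $y_*=x_*^{\rm c}$. If $d_1=5$, use (6) to choose $x_*$ with $e_*:=\pi_{0,1}Ny_*\ne0$.

The covariance of $\xi_{0,1}$ is positive definite on $Y=X^{\rm s}\oplus Y^{\rm c}$. Hence that of $\xi_{0,T}$ is comparable to $I\oplus\delta_T^2$. Bounding its density from below gives
$$
(\mathcal P^Tf)_T(y+\delta_T\eta)\ge cT^{-d_n/2} \tag{11}
$$
for $y$ in a fixed neighborhood of $y_*$, locally uniformly in $\eta$. Since $g\ge\sum_{k\ge0}\mathcal P^kf$, we obtain $\Phi_{d_n/2}(y_*,\cdot)>0$.

**Step 3 (The critical case $d_h=4h$).** Let $Y=L\oplus Z$ be an orthogonal splitting, invariant under the dilations, with $X^{\rm s}\subset Z$ and $\det(\delta_\lambda|_L)=\lambda^\beta$. Define
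$$
\bar\Phi(y,\eta)=\inf_{z\in Z}\Phi_\beta(y,\eta+z),\qquad m(y)=\int_L\bar\Phi(y,\eta)\,d\eta .
$$
The function $\bar\Phi$ is Borel, being a decreasing limit of infima over compact sets.

Let $q_\lambda$ be the density of the $L$-part of $\zeta_\lambda$. As $\lambda\to\infty$, it converges locally uniformly to a nondegenerate Gaussian density $q$. For $\eta,v\in L$, (10) and a change of variables give
$$
\bar\Phi(y,\eta)+Ck_\beta(v,\hat y-y)\ge\int_L\bar\Phi(\hat y,\zeta)\,q_\lambda(\eta+v-\delta_\lambda^{-1}\zeta)\,d\zeta .
$$
By Fatou's lemma, the right side may be replaced by $m(\hat y)q(\eta+v)$. In particular,
$$
\bar\Phi(y,\cdot)\ge m(y)\,q. \tag{12}
$$
If $m(y)<\infty$, both sides of (12) have the same integral, so they agree almost everywhere. By continuity of $q$,
$$
m(y)<\infty\quad\Longrightarrow\quad m(\hat y)\,q(\eta+v)\le m(y)\,q(\eta)+Ck_\beta(v,\hat y-y)\quad\text{for all }\eta,v\in L. \tag{13}
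$$

Suppose now that $\Phi_\beta(y_*,\cdot)>0$ and that $Z\cap Y^{\rm c}$ consists of summands of lag greater than $\beta/2$. Apply (10) at $\eta+z$ with $v=-z^{\rm c}$. Then $k_\beta=0$, and the right side is positive and independent of $z$. Hence $m(y_*)>0$.

Take $h\ge1$ with $d_h=4h$, and let $L=L_h$ and $\beta=2h$. Condition (F) gives $d_{h-1}<d_h$, so $L$ contains some $v\ne0$ of lag $h$, for which $k_\beta(sv,0)=s^2|v|^2$. If $0<m(y_*)<\infty$, then (13) gives $q(\eta+sv)-q(\eta)\le Cs^2$ for all $s$ and $\eta$. This forces $\partial_vq\equiv0$, which is false. By (12),
$$
d_h=4h,\quad\Phi_{2h}(y_*,\cdot)>0\quad\Longrightarrow\quad\Phi_{2h}(y_*,\cdot)\equiv\infty. \tag{14}
$$

**Step 4 (The critical case $d_1=5$).** Here $d_n=5$ and $N^jX^{\rm c}\subset\mathcal Y_{j-1}$ for $j\ge1$. For integers $\theta=O(\sqrt T)$ and bounded $y,\eta$, expand $e^{\theta A}=e^{\theta N}U^\theta$ and use (5). For any function $g$ this gives
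$$
\begin{aligned}
g_T(y+\delta_T\eta)&=g_{T+\theta}(U^\theta y+\delta_{T+\theta}\eta^\theta),\\
\eta^\theta&=\eta^{\rm s}+U^\theta\eta^{\rm c}+\theta T^{-1/2}\pi_{0,1}NU^\theta y+o(1).
\end{aligned} \tag{15}
$$
The powers of $U$ have compact closure. So, for each $\epsilon>0$, the integers $\theta$ with $\|U^\theta-I\|<\epsilon$ have bounded gaps. We use this twice.

First, fix a small $\epsilon$. By (15) and (11), at least $c\sqrt T$ of the terms $\mathcal P^{T+\theta}f$, $0\le\theta\le\sqrt T$, contribute $cT^{-5/2}$ each to $g_T(y+\delta_T\eta)$ for $y$ near $y_*$. Thus $\Phi_2(y_*,\cdot)>0$.

Second, for any real $s$, choose $\theta=s\sqrt T+o(\sqrt T)$ with $U^\theta\to I$. Then (15) gives $\Phi_2(y_*,\eta)\ge\Phi_2(y_*,\eta+se_*)$. Hence $\Phi_2(y_*,\cdot)$ is invariant along $e_*$.

Apply Step 3 with $Z=X^{\rm s}\oplus\mathbb Re_*$ and $\beta=2$. The invariance and (10) with $v=0$ give $m(y_*)>0$. Since $d_1-d_0\ge3$, the space $L$ still contains a nonzero vector of lag one. The argument for (14) yields $\Phi_2(y_*,\cdot)\equiv\infty$.

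**Step 5 (Removing one lag).** Let $h\ge1$ and $\alpha=d_{h-1}/2$, so that $\alpha<2h$ by (F). We claim that
$$
\Phi_{2h}(y_*,\cdot)\equiv\infty\quad\Longrightarrow\quad\Phi_\alpha(y_*,\cdot)>0. \tag{16}
$$
Let $L=L_{h-1}$, $\pi=\pi_{h-1}$ and $Z=Y\ominus L$. For fixed $y$ and $\eta\in L$, put
$$
H_T(\eta)=\inf_{z\in Z}\big\{g_T(y+\eta+z)+C_0T^{-2h}|\delta_T^{-1}z|^2\big\}\ge0 .
$$
For large $C_0$, the penalty covers the cost of $v=-z^{\rm c}$ in (9). Hence
$$
H_{T'}(\eta)\ge\mathbb E\,H_T(\eta+\pi\xi_{T,T'})-C_1T^{-2h},\qquad 2T\le T'\le4T. \tag{17}
$$

Fix $M\ge1$. By the hypothesis and compactness, there is an $S$ such that, for all $y$ near $y_*$,
$$
H_S\ge\underline H_S:=MS^{-2h}\,\mathbf 1\{|\delta_S^{-1}\eta|\le1\}.
$$
The integral of $\underline H_S$ is $\mathfrak m=cMS^{\alpha-2h}$. For $T=S,2S,4S,\dots$ define
$$
\underline H_{2T}=\big(\mathbb E\,\underline H_T(\cdot+\pi\xi_{T,2T})-C_1T^{-2h}\big)_+ ,
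$$
so that $\underline H_T\le H_T$ by (17).

Dropping all the subtractions bounds the expectation in this formula by $\mathfrak m\,p_{2T}$. Here $p_{2T}$ is the density of $\pi\xi_{S,2T}$ plus an independent uniform point of the initial ellipsoid, so $\int|\delta_T^{-1}\eta|^2p_{2T}\,d\eta\le C$. Splitting at $|\delta_T^{-1}\eta|=K\ge1$, the mass lost in this step is at most
$$
\int\min\{\mathfrak m\,p_{2T},\,C_1T^{-2h}\}\,d\eta\le C\mathfrak m\,(K^n\epsilon_T+K^{-2}),\qquad\epsilon_T=M^{-1}(T/S)^{\alpha-2h}.
$$
Take $K=\epsilon_T^{-1/(n+2)}$ and sum the geometric series. The total loss is at most $C\mathfrak mM^{-2/(n+2)}$, which is below $\mathfrak m/2$ for large $M$.

By Chebyshev's inequality, each $\underline H_T$ then has mass at least $\mathfrak m/4$ in $\{|\delta_T^{-1}\eta|\le K_0\}$, with $K_0$ fixed. Lemma B.1(a) and (17) give
$$
H_{T'}(\delta_{T'}\eta)\ge c\,\mathfrak m\,T^{-\alpha}-C_1T^{-2h},
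$$
locally uniformly in $\eta$ and uniformly for $y$ near $y_*$. Every large $T'$ is covered, and the penalty defining $H_{T'}$ is $O(T^{-2h})$ on rescaled bounded sets. Since $\alpha<2h$, this proves (16).

If $d_1\le4$, start from Step 2 and descend through $h=n,\dots,1$. At each level, $\Phi_{d_h/2}(y_*,\cdot)>0$ implies $\Phi_{2h}(y_*,\cdot)\equiv\infty$, trivially if $d_h<4h$ and by (14) otherwise. Then (16) applies. If $d_1=5$, use Step 4 and (16) with $h=1$. In both cases,
$$
\Phi_{d_0/2}(y_*,\cdot)>0 .
$$

**Step 6 (Moving the target to the origin).** If $d_0<2$, then $\Phi_1(y_*,\cdot)\equiv\infty$. Inequality (10) with $y=0$ and $\hat y=y_*$ gives $\Phi_1(0,\cdot)\equiv\infty$.

If $d_0=2$, apply Step 3 with $L=L_0$ and $\beta=1$, so that $m(y_*)>0$. Either $m(0)=\infty$, or (13) shows that $m$ is everywhere finite and satisfies $|m(\hat y)-m(y)|\le C|\hat y-y|^2$. In the latter case $m$ is constant. So $m(0)>0$, and $\Phi_1(0,\cdot)>0$ by (12).

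By (5), $\delta_S^{-1}e^{SA}\delta_S$ is bounded on $Y^{\rm c}$. Hence, for every $K$ and all large integers $S$,
$$
g(x)\ge c_K/S\qquad\text{whenever }x\in Y,\ |\delta_S^{-1}x|\le K. \tag{18}
$$

**Step 7 (Recurrence).** Write $x\in Y$ as $\eta+z$, with $\eta\in L_0=E_{0,0}$ and $z\perp L_0$. Let $r(\eta)=\eta^\top(\pi_0\bar W\pi_0)^{-1}\eta$, a $U$-invariant form. For a large integer $S$, define
$$
\varrho(x)=\min\{T\in[S,\infty):\ r(\eta)\le T,\ |\delta_T^{-1}z|\le1\}.
$$
Suppose $\varrho=\varrho(x)\ge4S$. Put $\epsilon=1/(8n)$ and $t=\lceil\varrho^{1-\epsilon}\rceil$. By (5), $e^{tA}x^{\rm c}=U^t\eta+z'$, where $z'$ has only positive lags and $|\delta_\varrho^{-1}z'|\le C$. Thus $[z']_t^2\le C\varrho^{-2+2n\epsilon}$, and (9) between the times $0$ and $t$ gives
$$
g(x)\ge\mathbb E\,g(x')-C\varrho^{-7/4},\qquad x'=U^t\eta+\xi_{0,t}. \tag{19}
$$

We claim that both $\varphi(s)=-s^{-3/2}$ and $\varphi(s)=\log\log s$ satisfy, for large $S$,
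$$
\mathbb E\,\varphi(\varrho(x'))\le\varphi(\varrho)-c\,t\,\varphi'(\varrho)/\log\varrho. \tag{20}
$$
Consider the symmetric event $\{|\delta_\varrho^{-1}\xi_{0,t}|\le\kappa\}$ for a small constant $\kappa$. The covariance of $\delta_\varrho^{-1}\xi_{0,t}$ is $O(\varrho^{-\epsilon})$, so the complement contributes less than any power of $1/\varrho$. On the event there are two cases.

- If $r=r(\eta)\le\varrho/2$, then $\varrho(x')\le3\varrho/4$, and concavity of $\varphi$ gives (20).
- If $r>\varrho/2$, then $\varrho(x')=r(\pi_0x')$. Since $\pi_0N=0$, (7) shows that $\pi_0\xi_{0,t}$ has covariance $t\,\pi_0\bar W\pi_0+O(1)$. Taylor's formula gives
$$
\mathbb E\,\varphi(\varrho(x'))=\varphi(r)+t\big(d_0\varphi'(r)+2r\varphi''(r)\big)+O\big(\varphi'(\varrho)(1+t^{3/2}\varrho^{-1/2})\big).
$$
As $d_0\le2$, the coefficient of $t$ is at most $2(r\varphi')'\le-2\varphi'(r)/\log r$. This dominates the error and proves (20).

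For $\gamma>0$, the function $g-\varrho^{-3/2}+\gamma\log\log\varrho$ attains its minimum on $Y$. For large $S$, (19) and (20) exclude a minimizer with $\varrho\ge4S$, because $\varrho^{-3/2-\epsilon}/\log\varrho$ dominates $\varrho^{-7/4}$. By (18), the minimum is at least $c/S-S^{-3/2}>0$. Letting $\gamma\to0$ gives $\inf_Yg>0$.

Finally, for any $x\in\mathbb R^n$, apply (9) between the times $0$ and $T$ with $z=x^{\rm s}+e^{TA}x^{\rm c}$ and $v=-z^{\rm c}$. By (5), $g(x)\ge\inf_Yg-O(1/T)$. Hence $\inf g>0$, a contradiction. ∎

### B.3. Construction of the Policies

**Lemma B.2.** *Under (F), every lower semicontinuous supersolution with $-C(1+|x|^2)\le g\le0$ is constant.*

*Proof.* Put $\mathcal I_cg(x)=\inf_v\{g(x+v)+c|v|^2\}$, so that (8) reads $\mathcal Pg\le\mathcal I_cg$. We use the Gaussian infimum-convolution inequality [BG99]: for a standard Gaussian vector $\zeta$ and bounded measurable $f$,
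$$
\mathbb E\,e^{\mathcal I_{1/2}f(\zeta)}\le e^{\mathbb Ef(\zeta)}.
$$
It extends by truncation to integrable $f\le0$.

Write the unit-time noise as $M\zeta$, choose $\kappa>0$ with $4c\kappa\|M\|^2\le1$, and set $k=e^{\kappa\mathcal I_{2c}g}$. The function $\mathcal I_{2c}g$ is finite and semiconcave, so $k$ is continuous with $0<k\le1$. Applying the inequality to $f(\zeta)=\kappa g(e^Ax+M\zeta)$ gives
$$
\mathcal Pk\le e^{\kappa\mathcal Pg}\le e^{\kappa\mathcal I_cg}.
$$
Since $\mathcal I_cg(x+v)\le\mathcal I_{2c}g(x)+2c|v|^2$, it follows that
$$
k(x)\ge e^{-2c\kappa|v|^2}\,\mathcal Pk(x+v)\ge\mathcal Pk(x+v)-2c\kappa|v|^2 .
$$
By Proposition B.1, $\mathcal I_{2c}g$ equals a constant $a$. Then $g\ge a$, so minimizing sequences for $\mathcal I_{2c}g(x)$ have $v\to0$. Lower semicontinuity gives $g\equiv a$. ∎

**Proof of 4 ⇒ 2 in Theorem 4.1.** Let $\phi_0(x,y)=|x-y|^2$ and
$$
\phi_{j+1}(x,y)=\min\Big\{|x-y|^2,\ \inf_v\big[\mathcal P\phi_j(x+v,y)+|v|^2\big]\Big\},
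$$
with $\mathcal P$ acting on the first variable. These functions are upper semicontinuous and decrease to some $\phi\ge0$. Each $-\phi(\cdot,y)$ satisfies the hypotheses of Lemma B.2 and vanishes at $y$. Hence $\phi\equiv0$.

Choose $t_0>0$ so that the noise $\xi$ accumulated in time $t_0$ has covariance at most $\Sigma$. At time zero, draw a square-integrable $y$ such that $e^{t_0A}y+\xi$ has the target law when $\xi$ is independent of $y$. Given $\epsilon>0$, dominated convergence provides $j$ with $\mathbb E\,\phi_j(x(0),y)<\epsilon$.

By upper semicontinuity, the infima may be taken over rational $v$, so near-minimizers can be chosen measurably. They define adapted impulses $v_i$ and an integer stopping time $\sigma\le j$ with
$$
\mathbb E\Big[\sum_{i<\sigma}|v_i|^2+|x(\sigma)-y|^2\Big]<2\epsilon .
$$
By controllability, a control on $[i,i+1]$ of energy at most $C|v_i|^2$ reproduces the effect of $v_i$ at time $i+1$. On $[\sigma,\sigma+t_0]$, use the minimum-energy open-loop control that cancels $e^{t_0A}(x(\sigma)-y)$. At the bounded time $\tau=\sigma+t_0$ the state has exactly the target law, and the total energy is at most $C\epsilon$. ∎

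## Appendix C. Necessity of Condition (F)

Call $g\in C^2(\mathbb R^n)$ a *barrier* if it is bounded, nonconstant, and $|\nabla g|^2\le-C\mathcal Lg$.

**Proposition C.1.** *If (F) fails, a barrier exists.*

*Proof.* There are four cases. They are exhaustive because $NX^{\rm c}\subset Y^{\rm c}$ implies $d_h=d_1$ for $h\ge1$.

**Case 1: (F-a) fails.** There is a complex left eigenvector $\ell A=\lambda\ell$ with either $\operatorname{Re}\lambda>0$, or $\operatorname{Re}\lambda<0$ and $\ell\Gamma=0$. The function $q=|\ell x|^2$ satisfies
$$
\mathcal Lq=2\operatorname{Re}\lambda\;q+|\ell\Gamma|^2,\qquad|\nabla q|^2\le Cq .
$$
Take $g=1/(K+q)$ in the first situation and $g=-1/(K+q)$ in the second. For large $K$, we have $-\mathcal Lg\ge cq/(K+q)^2\ge c|\nabla g|^2$.

In the other cases $g$ depends only on $x^{\rm c}$, so we may assume $\mathbb R^n=X^{\rm c}$. For a given $h$, let $p_s=\mathcal P_s\exp(-\frac12|\pi_h\,\cdot\,|^2)$. Then $\partial_sp_s=\mathcal Lp_s$ and
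$$
p_s(x)=(\det\Sigma_s)^{-1/2}e^{-|\zeta|^2/2},\qquad\Sigma_s=I+\pi_hW_{0,s}\pi_h,\qquad\zeta=\Sigma_s^{-1/2}\pi_he^{sA}x .
$$
By Lemma B.1(a), $\Sigma_s\asymp\delta_{1+s}^2$ on $L_h$. With (5), this gives
$$
p_s\le C(1+s)^{-d_h/2}e^{-|\zeta|^2/2},\qquad\|\nabla_x\zeta\|\le C(1+s)^{h-1/2}. \tag{21}
$$
Fix a nonzero $\chi_0\in C_c^\infty(1,2)$.

**Case 2: $d_0\ge3$.** Take $h=0$, $\psi(s)=1-(1+s)^{-1/4}$ and $g=\int_0^\infty\psi p_s\,ds$. By (21), $g$ is bounded and may be differentiated twice under the integral. Integration by parts gives $-\mathcal Lg=\int\psi'p_s\,ds>0$. By Cauchy–Schwarz,
$$
|\nabla g|^2\le(-\mathcal Lg)\int_0^\infty\frac{|\nabla p_s|^2}{\psi'p_s}\,ds
\le-C\mathcal Lg\int_0^\infty(1+s)^{2h+\frac14-\frac{d_h}2}e^{-|\zeta|^2/4}\,ds. \tag{22}
$$
The exponent is at most $-5/4$, so $g$ is a barrier.

**Case 3: $d_0\le2$, $NX^{\rm c}\subset Y^{\rm c}$ and $d_1\ge6$.** Define $g$ as in Case 2, now with $h=1$. It is again bounded and $C^2$, and (22) holds with exponent at most $-3/4$.

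Put $e(x)=\pi_{0,1}Nx$, which is not identically zero by (6). It vanishes on $Y$ and satisfies $e(e^{sA}x)=e^{s\Omega}e(x)$. Hence multiplication by $\chi(x)=\chi_0(|e(x)|)$ commutes with $\mathcal L$.

On the support of $\chi$, there is $s_0=s_0(x)\ge0$ such that, for all $s\ge0$,
$$
|\zeta|\ge c\,\frac{|\pi_{0,1}x+s\,e(x)|}{\sqrt{1+s}}\ge c\,\frac{|s-s_0|}{\sqrt{1+s}}\ge c\,\big|\sqrt{1+s}-\sqrt{1+s_0}\big| .
$$
Substituting $\sqrt{1+s}$ as the variable bounds the last integral in (22) uniformly on this support. Also $g^2\le(-\mathcal Lg)\int p_s/\psi'\,ds\le-C\mathcal Lg$. Since $\nabla\chi$ is bounded, $\chi^2g$ is a barrier.

**Case 4: $NX^{\rm c}\not\subset Y^{\rm c}$ and $d_h\ge4h+1$ for some $h\ge1$.** The map induced by $A$ on $X^{\rm c}/Y^{\rm c}$ has a nontrivial Jordan block. So there are complex functionals $\ell_0\ne0$ and $\ell_1$, vanishing on $Y$, with
$$
\ell_0A=i\omega\ell_0,\qquad\ell_1A=i\omega\ell_1+\ell_0 .
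$$
Put $\chi(x)=\chi_0(|\ell_0x|)$ and $\vartheta(x)=-\operatorname{Re}(\ell_1x/\ell_0x)$. Neither is affected by the noise. Along the flow, $\chi$ is constant and $\vartheta$ decreases at unit rate. Therefore, for smooth $F(s,x)$,
$$
\mathcal L\big[\chi^2F(\vartheta(x),x)\big]=\chi^2\,(\mathcal L-\partial_s)F .
$$

For $s\ge1$, let $y=e^{sN}x$, $\theta=(8h+1)/(8h+2)$, and
$$
\Lambda=\Big(1+\sum_{a\ne b}s^{-2b}|\pi_{a,b}y|^2\Big)^{1/2},\qquad\varphi=\theta\log p_s-\Lambda ,
$$
where the sum includes $a=-1$. Let $\psi(s)=\exp(-(s-s_0)^{-1/4})$ for $s>s_0$, and $\psi=0$ otherwise. For a large $s_0$, define
$$
g(x)=\chi(x)^2\,\psi(s)\,e^{\varphi(s,x)}\big|_{s=\vartheta(x)},
$$
extended by zero. This function is smooth, bounded and nonconstant.

*The generator.* The value of $\Lambda$ is unchanged if $y$ is replaced by $e^{sA}x$. As a function of $s$ and $e^{sA}x$, it is nonincreasing in the first argument and convex in the second. Hence $(\mathcal L-\partial_s)\Lambda\ge0$. By (5), $|\Gamma^\top\nabla\Lambda|\le C/s$. Since $(\mathcal L-\partial_s)\log p_s=-\frac12|\Gamma^\top\nabla\log p_s|^2$,
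$$
e^{-\varphi}(\mathcal L-\partial_s)e^\varphi\le-\frac\theta2|\Gamma^\top\nabla\log p_s|^2+\frac12|\Gamma^\top\nabla\varphi|^2\le\frac{|\Gamma^\top\nabla\Lambda|^2}{2(1-\theta)}\le\frac C{s^2}.
$$
Because $\psi'\ge\frac14s^{-5/4}\psi$, for large $s_0$ we obtain
$$
-\mathcal Lg\ge\tfrac12\chi^2\psi'e^\varphi. \tag{23}
$$

*The gradient.* The functional $\ell_1$ vanishes on $Y+N^2X^{\rm c}$, and $\ell_1x=\ell_1y-s\ell_0x$. Thus $|\nabla\vartheta|\le Cs\Lambda$ on the support of $\chi$. By (5) and (21), $|\nabla_x\varphi|\le Cs^{h-1/2}(1+|\zeta|)$.

To estimate $\partial_s\varphi$, express $p_s$ through $y$ and $\tilde W_s=e^{-s\Omega}W_{0,s}e^{s\Omega}$. We have
$$
\tilde W_s'=e^{-s\Omega}De^{s\Omega}+N\tilde W_s+\tilde W_sN^\top,
$$
so $\|\delta_s^{-1}\tilde W_s'\delta_s^{-1}\|\le C/s$. Next, $\partial_sy=Ny$, and
$$
|\delta_s^{-1}N\pi_0y|\le C|\zeta|/s,\qquad|\pi_{a,b}N(y-\pi_0y)|\le Cs^{b-1}\Lambda .
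$$
The first bound is (5), and the second holds because $N$ raises $b$. Consequently $|\delta_s^{-1}\pi_hNy|$ and $|\partial_s\Lambda|$ are both at most $Cs^{h-3/2}(\Lambda+|\zeta|)$, and
$$
|\partial_s\varphi|\le Cs^{h-3/2}(\Lambda+|\zeta|)^2 .
$$

Now use the chain rule, together with $\psi^2\le4s^{5/4}\psi'$ and $\psi'\le Cs^{-5/4}$. This gives
$$
|\nabla g|^2\le C\chi^2\psi'e^{2\varphi}\,s^{2h+1/4}(\Lambda+|\zeta|)^6\le C\chi^2\psi'e^\varphi\,s^{2h+1/4-\theta d_h/2},
$$
where the last step uses (21). The exponent of $s$ is nonpositive because $d_h\ge4h+1$. By (23), $g$ is a barrier. ∎

**Completion of the proof of Theorem 4.1.** Let $g$ be bounded and $C^2$ with $\mathcal Lg+\frac12\nabla g^\top G\nabla g\le0$. Since $\nabla g^\top Bu\le\frac12\nabla g^\top G\nabla g+\frac12|u|_R^2$, Itô's formula and localization give the weak duality inequality
$$
\int g\,d\nu-\int g\,d\mu\le\mathcal E_{\rm stop}(\mu,\nu). \tag{24}
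$$

Appendix B proves 4 ⇒ 2, and 2 ⇒ 1 is immediate. For 2 ⇒ 3, take in (24) the point mass at $x$ as $\mu$, and $\nu=\mathcal N(y,\epsilon I)$. Letting $\epsilon\to0$ gives $g(y)\le g(x)$ for all $x,y$.

If (F) fails, a small positive multiple $g$ of a barrier violates item 3. Moreover, $\mathcal Lg\le0$, with strict inequality on a nonempty open set. For a nondegenerate centered Gaussian $\mu$, every $\mu_s$ is a nondegenerate centered Gaussian. Hence (24) gives
$$
\mathcal E_{\rm stop}(\mu_t,\mu)\ge\int g\,d\mu-\int g\,d\mu_t=-\int_0^t\!\!\int\mathcal Lg\,d\mu_s\,ds>0 .
$$
Thus item 1 also fails, and the last assertion of the theorem follows. ∎
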